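# How Long Does It Take to Learn How to Cooperate? Repeated Coordination Games with Many Players

Claude

*Autonomous unpublished manuscript*

This paper determines the worst-case time that $N$ players with identical preferences need to reach an efficient outcome of a repeated finite game, when they know the game and observe each other's actions but have no common language in which to describe it. With at most $k$ actions per player, a single rule, which follows the nearest precedent, succeeds in every game within $\log_2(Nk)+2$ expected stages. For fixed $k$, this is best possible up to an additive constant. With $m\ge2$ efficient outcomes, $\log_2k+O(1+\log_2\log_2m)$ expected stages suffice for any number of players; for fixed $k$, this order is also best possible. When the number of actions is unrestricted, the worst case is exactly $N$ stages if players' positions are identified, and $N+o(1)$ if they are not. The lower bound of $N$ survives public cheap talk in a language that has no names for actions.

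KEYWORDS: Coordination, focal points, precedent, repeated games, symmetry.

## 1. INTRODUCTION

PEOPLE WHO AGREE about what they want may still need time to discover how to get it together. Crawford and Haller (1990) made this time a subject of analysis. Their players have identical preferences and know the structure of the game, but they lack a common description of it. Their strategies must therefore respect the game's symmetries until the history of play breaks them. Such strategies are called *attainable*.

Crawford and Haller solved a series of two-person examples. In their matching games, the cost of learning stays bounded as the number of actions grows, a finding they attributed partly to the examples' special structure. Kuusisto and Rönnholm (2021) later showed that every two-person win-lose game can be learned in fewer than three expected stages, and that no smaller constant will do. They left the $N$-person problem open, expecting it to be highly complex.

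That problem is the relevant one for organizations, and it differs in kind from the two-person problem. With two players, one action suffices as a precedent, because the other player can adapt to it. With three or more, the players who adapt must also agree on how to do so, and each partial agreement can create a new coordination problem.

This paper determines how severe the resulting delay can be. Let $k$ bound the number of actions per player, and $m$ the number of efficient action combinations. The table gives the worst case, over all finite games with identical preferences and observed actions, of the least expected number of stages needed to coordinate. Throughout, $\log$ denotes the logarithm to base two.

| Class of games | Worst case | Theorems |
|---|---|---|
| $N$ players, two actions each | between $\log N-1$ and $\log N+2$ | 1 |
| $N$ players, $k$ fixed | $\log N+O(1)$ | 1 |
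| Any number of players, $k$ fixed, $m$ large | of order $\log\log m$ | 1, 2 |
| $N$ players, any $k$, positions identified | exactly $N$ | 3, 4 |
| $N$ players, any $k$, positions not identified | $N+O(N^32^{-N/2})$ | 3, 4 |

Two findings underlie the table. The first is that following precedent is a general method. If players repeatedly retain the efficient combinations closest to what they have just played, each player's indecision is at least halved, in expectation, in every stage. This holds in every game, and requires no analysis of its symmetries.

The second is that rich action sets can make learning inherently sequential. Players with identified positions can always coordinate in $N$ stages by settling one player's action per stage. We construct games, with actions that can be described in $O(N^3\log N)$ bits, in which every attainable strategy combination is exponentially unlikely to save even one of those stages.

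Section 2 presents an example, and Section 3 sets out the model. Section 4 gives the logarithmic bounds and Section 5 the linear ones. Section 6 relates them to optimal and equilibrium play, and Section 7 discusses related work and what remains open.

## 2. AN EXAMPLE

Consider first two players who must make the same choice from $k$ indistinguishable alternatives. If they begin by choosing $x$ and $y\ne x$, the efficient combinations closest to their experience are $(x,x)$ and $(y,y)$. Randomizing between these until they match is Crawford and Haller's solution for $k=2$ and $k\ge6$. If their positions are identified, they can coordinate in the second stage by having one of them stand still.

Now consider three engineers. Each chooses one of $q$ platforms and, for each of his two colleagues, one of the $q$ connectors available on that platform. Connectors on different platforms have nothing in common. The engineers succeed if all choose the same platform and each pair chooses the same connector. Suppose that their positions are identified.

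They can succeed in three stages. The first engineer's choice fixes the platform and two connectors. The second then fixes the remaining connector, and the third conforms.

When $q$ is large, they can hardly do better. With probability near one, they try three different platforms in the first stage. Whichever platform they adopt next, at least two of them have never worked on it. The history does not distinguish the connectors available to those two, so they match in the second stage with probability only $1/q$.

The engineers all experiment at once, but only one experiment is useful, because each is informative only about the platform on which it was made. Section 5 shows that this waste can continue for $N$ stages. Section 4 shows that it cannot do so unless action sets are very large.

## 3. REPEATED COORDINATION GAMES

There are $N\ge2$ players. Player $i$ has a finite set $A_i$ of $k_i$ actions, where $2\le k_i\le k$. We regard the $A_i$ as disjoint. Players share the stage-game payoff function $u$, which is common knowledge. The set of action combinations that maximize $u$ is denoted $W$. Its members are called *efficient*, and $m=|W|$. For a set $U$ of action combinations, let $S_i(U)=\{w_i:w\in U\}$.

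The game is played in stages $1,2,\dots$, and players observe and recall all past actions. A combination $\sigma$ of behavior strategies specifies the probability $\sigma(s\mid h)$ with which the owner of action $s$ plays it after history $h$. Given $h$, players randomize independently.

A *symmetry* is a permutation $g$ of $\bigcup_iA_i$ that carries each $A_i$ onto some $A_j$ and satisfies $u(ga)=u(a)$ for every action combination $a$. It acts on histories stage by stage. A strategy combination is *attainable* if

$$\sigma(gs\mid gh)=\sigma(s\mid h)\tag{1}$$

for every symmetry $g$, action $s$, and history $h$. When *positions are identified*, (1) is required only for symmetries that carry each $A_i$ onto itself.

Condition (1) expresses Crawford and Haller's assumption that each player sees a privately relabeled version of the game. Their Appendix works with partitions of actions; we follow the later literature, including Kuusisto and Rönnholm, in working directly with relabelings.

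Any rule stated without reference to the names of players or actions is attainable. If the rule uses private randomization, we take the behavior strategies it induces, with uniform play after histories it never reaches. In particular, after the first stage a player can announce one bit per stage, by either repeating his last action or switching to a uniformly chosen different one.

Let $\tau$ be the first stage in which an efficient combination is played. Players can always maintain that combination by repeating their actions. The game's *learning time* $T$ is the infimum of $E\tau$ over attainable strategy combinations. The corresponding infimum with identified positions is denoted $T^*$, so that $T^*\le T$.

## 4. LEARNING FROM PRECEDENT

The *precedent rule* maintains a set of candidate combinations, beginning with $U_0=W$. In stage $t$:

(i) Each player $i$ chooses uniformly from $S_i(U_{t-1})$.

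(ii) $U_t$ consists of those members of $U_{t-1}$ that agree with the combination just played for the largest number of players.

Once an efficient combination is played, it is repeated forever. The rule uses no names, so it is attainable.

**THEOREM 1:** *Let $D=\sum_i(k_i-1)$. In every game, the precedent rule yields*

$$\Pr(\tau>t)\le D2^{-t}\quad\text{for all }t\ge0,\qquad E\tau\le\log D+2 .$$

*Conversely, for every $r\ge1$ there is a game with $2r$ players, two actions each, and $2^r$ efficient combinations, in which $T\ge\log(r+1)$. For every $N\ge2$ there is a two-action game with $N$ players and $T\ge\log N-1$.*

REMARKS: In the matching game of Section 2, the rule reproduces the solution described there. In two-action games, $D=N$. Thus no such game takes more than three stages longer to learn than $\lfloor N/2\rfloor$ separate copies of Crawford and Haller's $2\times2$ example, however intricately its players' decisions are linked.

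The proof adapts the argument behind the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987).

**LEMMA 1:** *Let $U$ be any nonempty set of action combinations, and let $U'$ result from applying (i) and (ii) to $U$. Then, for every player $i$,*

$$E\big(|S_i(U')|-1\big)\le\tfrac12\big(|S_i(U)|-1\big).$$

PROOF: Let $n=|S_i(U)|$. The case $n=1$ is trivial, so assume $n\ge2$, and fix the other players' choices. For $s\in S_i(U)$, let $\mu(s)$ be the largest number of these choices with which some $w\in U$ with $w_i=s$ agrees. Let $M$ be the set of maximizers of $\mu$.

If player $i$ chooses $a_i$, the best score in (ii) among combinations with $w_i=s$ is $\mu(s)+1$ when $s=a_i$, and $\mu(s)$ otherwise. Hence $S_i(U')=\{a_i\}$ if $a_i\in M$, and $S_i(U')\subseteq M\cup\{a_i\}$ otherwise. The conditional expectation of $|S_i(U')|-1$ is therefore at most

$$|M|\,(1-|M|/n)\le n/4\le(n-1)/2 .$$

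*Q.E.D.*

PROOF OF THEOREM 1: We may let (i) and (ii) continue after $\tau$, since this does not affect $\tau$. Put $D_t=\sum_i(|S_i(U_t)|-1)$. By Lemma 1, $ED_t\le D2^{-t}$. If $D_{t-1}\le1$, at most one player has a choice in stage $t$, and each of his options yields a member of $U_{t-1}$. Hence, for $t\ge1$,

$$\Pr(\tau>t)\le\Pr(D_{t-1}\ge2)\le D2^{-t}.$$

The bound on $E\tau$ follows from

$$\sum_{t\ge0}\min\{1,x2^{-t}\}\le\log x+2\qquad(x\ge1).\tag{2}$$

To verify (2), write $x=2^jy$ with $j$ an integer and $1\le y<2$. The sum equals $j+1+y$, and $y-1\le\log y$.

For the converse, divide $2r$ players into pairs, and give each player actions 0 and 1. The payoff is one if every pair matches, and zero otherwise. For a given pair, exchange each member's action 0 with the other member's action 1. This is a symmetry, and it fixes every history in which that pair has never matched. After such a history, (1) implies that if one member plays 0 with probability $p$, the other plays 1 with probability $p$. They match with probability $2p(1-p)\le1/2$.

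Given the history, different pairs choose independently. We can therefore generate each pair's choices in each stage from its own independent uniform variable on $[0,1]$, in such a way that a first match occurs only if the variable is at most $1/2$. It follows that $\Pr(\tau\le t)\le(1-2^{-t})^r$, and so

$$E\tau\ge\int_0^\infty\big[1-(1-2^{-t})^r\big]\,dt=\frac1{\ln2}\sum_{j=1}^r\frac1j\ge\log(r+1).$$

For the last assertion, take $r=\lfloor N/2\rfloor$, adding a payoff-irrelevant player if $N$ is odd. *Q.E.D.*

Lemma 1 also bounds the losses incurred while learning. Suppose that changing one player's action never changes $u$ by more than $\gamma/N$. The combination played in stage $t$ differs from any member of $U_{t-1}$ only at players with $|S_i(U_{t-1})|\ge2$. By Lemma 1 and (2), the expected undiscounted loss over the entire infinite horizon is at most $\gamma(\log(k-1)+2)$, whatever the number of players.

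The next result measures the size of a coordination problem by the number of its solutions. Its proof is in the Appendix.

**THEOREM 2:** *There is an absolute constant $C$ such that every game with at most $k$ actions per player and $m\ge2$ efficient combinations satisfies*

$$T\le\log k+7\log\log m+C .$$

REMARKS: The number of players does not appear. Taking $r=\lfloor\log m\rfloor$ in Theorem 1 gives a two-action game with at most $m$ efficient combinations and $T\ge\log\log m$. For fixed $k$, the worst case is therefore of order $\log\log m$.

## 5. LEARNING ONE PLAYER AT A TIME

We now allow action sets of any finite size, beginning with the upper bound.

**THEOREM 3:** *With identified positions, every $N$-player game has an attainable strategy combination under which $\tau\le N$ with certainty. Without identified positions, $T\le N+O(N^32^{-N/2})$, uniformly over all $N$-player games.*

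PROOF: Call a set of actions a *fragment* if it is part of some efficient combination. With identified positions, let player $t$ choose in stage $t$, uniformly among the actions that form a fragment together with those chosen by players $1,\dots,t-1$. He repeats this choice thereafter, and plays uniformly before stage $t$. The combination in stage $N$ is efficient.

Without identified positions, players can create identities while they build a fragment. Call a fragment *tried* if each of its actions has been played, and let $f_t$ be the size of a largest tried fragment after stage $t$. In stage 1, player $i$ chooses uniformly from $S_i(W)$, so that $f_1\ge1$.

In each later stage, each player tosses a fair coin to decide whether to repeat or switch. If he switches, he chooses uniformly among those of his actions that enlarge some largest tried fragment to a larger fragment. Such actions are necessarily untried. If he has none, he chooses uniformly among all actions but his last. The coin tosses are thus publicly revealed.

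Let $\theta$ be the first stage after which all players' records of tosses differ. Then $\Pr(\theta>t)\le N^22^{-t}$. After $\theta$, the records order the players, and tried actions can be ordered by owner and date of first use. Players select the lexicographically first of the largest tried fragments. Its members play their parts, and the others complete it one at a time, as above. Hence

$$\tau\le\theta+\max\{1,N-f_\theta\}.$$

Put $n=\lceil N/2\rceil\le N-1$, and let $Z$ be the event that $f_t<t$ for some $t\le\min\{\theta,n\}$. At the first such $t$, $f_{t-1}=f_t=t-1$. All $N-t+1$ players outside a given largest tried fragment must then have repeated, which has probability $2^{t-1-N}$. Thus $\Pr(Z)\le2^{n-N}$.

If $\theta\le n$ and $Z$ does not occur, then $\tau\le N$. In every case, $\tau\le N+\theta$. Therefore

$$E\tau-N\le n2^{n-N}+E\big[\theta\,\mathbf 1_{\{\theta>n\}}\big]\le n2^{n-N}+(n+2)N^22^{-n}.$$

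*Q.E.D.*

The main lower bound shows that this slow procedure cannot be improved in general.

**THEOREM 4:** *Let $N\ge2$, let $q\ge N$ be prime, and let $\lambda\ge1$ be an integer. There is an $N$-player game, with payoffs zero and one and $q^{(\lambda+2)N(N-1)}$ actions per player, in which every attainable strategy combination satisfies*

$$\Pr(\tau\le t)\le2Nt\,q^{-N}\qquad\text{whenever }t\ge1\text{ and }t+\lfloor(t-1)/\lambda\rfloor\le N-1 .\tag{3}$$

*This holds even if positions are identified. It also holds if, between stages, players exchange public messages or observe public random signals on which the symmetries act trivially.*

**COROLLARY:** *The supremum of $T^*$ over $N$-player games is exactly $N$. The supremum of $T$ lies between $N$ and $N+O(N^32^{-N/2})$.*

REMARKS: With $\lambda=N$, (3) gives $\Pr(\tau<N)\le2N^2q^{-N}$. Letting $q\to\infty$ and using Theorem 3 proves the Corollary.

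If instead $q\le2N$, an action in this game can be described in $O(N^3\log N)$ bits. With $\lambda=1$, only $O(N^2\log N)$ bits are needed, and learning still takes more than $N/2$ stages with probability at least $1-N^2q^{-N}$. By Theorem 1, a delay proportional to $N$ requires a number of bits at least proportional to $N$.

The messages allowed in Theorem 4 can be arbitrarily long, and can describe any action in relation to those already played. They cannot distinguish between actions that the history has left symmetric.

### The game

Let $F$ be the field of integers modulo $q$. We identify the players with its distinct elements $1,\dots,N$. Put $d=(\lambda+2)N$. An action is a list

$$y=(y_0,\dots,y_{N-2}),\qquad y_e\in F^d,$$

whose component $y_e$ is called its *level $e$*. A combination $(y^1,\dots,y^N)$ has payoff one if, for every level $e$, there is a polynomial $P_e(z)$ with coefficients in $F^d$ and degree at most $e$ such that

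$$y^i_e=P_e(i)\qquad(i=1,\dots,N).$$

Otherwise its payoff is zero. Thus players' choices must be equal at level 0, linear in $i$ at level 1, quadratic at level 2, and so on. Each $w\in W$ determines its polynomials uniquely.

The proof tracks a family of symmetries that survive the history. It shows that each stage of play, with high probability, merely pushes the obstruction to coordination up by one level.

### Tests and symmetries

For $e\ge0$, a *test of order $e$* is a formal expression

$$\phi(z,y)=b(z)+\sum_{j=0}^{\min\{e,N-2\}}c_j(z)\cdot y_j ,$$

where $b$ is a scalar polynomial of degree at most $e$, and $c_j$ is an $F^d$-valued polynomial of degree at most $e-j$. These tests form a vector space $\Phi_e$, and

$$\Phi_e\subseteq\Phi_{e+1},\qquad z\Phi_e\subseteq\Phi_{e+1}.\tag{4}$$

For $w\in W$, let $\phi[w]$ be the polynomial in $z$ obtained by substituting the polynomials $P_j(z)$ of $w$ for the $y_j$. It has degree at most $e$, and its value at $i$ is $\phi(i,w_i)$.

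For $e\le N-2$, the coefficient $c_e$ of a test $\phi\in\Phi_e$ is a constant vector, which we denote $\ell_e(\phi)$. For any $v\in F^d$ with $\ell_e(\phi)\cdot v=0$, define a map $g_{\phi,v}$ on each player $i$'s actions by

$$y_e\mapsto y_e+\phi(i,y)\,v,$$

leaving the other levels unchanged. This map preserves $\phi(i,y)$, so $g_{\phi,v}\,g_{\phi,v'}=g_{\phi,v+v'}$. For fixed $\phi$, these maps therefore form a group of permutations.

Each of them takes $w\in W$ to the combination in which $P_e$ is replaced by $P_e+\phi[w]v$, which again has degree at most $e$. It thus maps $W$ into, and hence onto, itself. So $g_{\phi,v}$ is a symmetry that preserves positions.

Given a history, let $I_e$ be the space of tests $\phi\in\Phi_e$ such that $\phi(i,y)=0$ whenever player $i$ has played $y$. For $e\le N-2$, put

$$r_e=\dim\ell_e(I_e).$$

If $\phi\in I_e$, then $g_{\phi,v}$ fixes the history, including any messages and signals. By (1), every player's next mixed action is invariant under it. This invariance and the independence of players' choices are the only properties of strategies that we use.

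Each action $y$ of player $i$ defines a linear functional $\phi\mapsto\phi(i,y)$ on $I_e$. Call the next action combination *$e$-independent* if the nonzero functionals it defines, listed by player, are linearly independent.

**LEMMA 2:** *Let $e\le N-2$. After any history, the probability that the next combination is not $e$-independent is at most $2Nq^{N-r_e}$.*

PROOF: If independence fails, some player's functional is nonzero and lies in the span of the others. Fix a player $i$ and the other players' choices. Let $L$ be the span of their functionals, so that $|L|\le q^{N-1}$. Let $\xi$ be player $i$'s random functional.

Fix $\phi\in I_e$, and divide player $i$'s actions into orbits of the group $\{g_{\phi,v}\}$. The value $\xi(\phi)$ is constant on each orbit. Conditional on an orbit, his action is uniformly distributed on it. On an orbit with $\xi(\phi)\ne0$, level $e$ of the action ranges over a coset of a subspace of $F^d$ of codimension at most one, and the other levels are constant.

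Adding $v$ to level $e$ adds the functional $\psi\mapsto\ell_e(\psi)\cdot v$ to $\xi$. The linear map from $v\in F^d$ to this functional has rank $r_e$. Conditional on such an orbit, $\xi$ is therefore uniform on an affine space of dimension at least $r_e-1$. Hence

$$\Pr\big(\xi\in L,\ \xi(\phi)\ne0\big)\le q^{N-1}/q^{r_e-1}=q^{N-r_e}.$$

Now average over $\phi\in I_e$. A nonzero functional is nonzero on at least half of $I_e$, so $\Pr(0\ne\xi\in L)\le2q^{N-r_e}$. Summing over $i$ completes the proof. *Q.E.D.*

Call a history *$e$-open* if, for every $w\in W$, there is a test $\phi\in I_e$ such that $\phi[w]$ is not the zero polynomial. The empty history is 0-open, as the constant test 1 shows. By (4), an $e$-open history is also $e'$-open for every $e'\ge e$.

**LEMMA 3:** *Let $e\le N-2$. If the history is $e$-open and the next combination $a$ is $e$-independent, then $a\notin W$, and the extended history is $(e+1)$-open.*

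PROOF: Let primes refer to the extended history, and let $J$ be the set of players whose functionals are nonzero. By independence, for each $i\in J$ there is a test $\phi_i\in I_e$ with $\phi_i(i,a_i)=1$ and $\phi_i(j,a_j)=0$ for all $j\ne i$. Then

$$I_e=I'_e+\operatorname{span}\{\phi_i:i\in J\}.\tag{5}$$

Suppose that $a\in W$. For $\psi\in I'_e$, the polynomial $\psi[a]$ has $N$ distinct roots. Each $\phi_i[a]$ has $N-1$ distinct roots. All of these polynomials have degree at most $N-2$, so all are zero. By (5), this contradicts $e$-openness.

Next, take any $w\in W$. By (5), either $\psi[w]\ne0$ for some $\psi\in I'_e\subseteq I'_{e+1}$, or $\phi_i[w]\ne0$ for some $i\in J$. In the latter case, consider $(z-i)\phi_i$. It has order $e+1$, and it vanishes at all earlier actions and at all $N$ new ones. It therefore belongs to $I'_{e+1}$, and substituting $w$ in it gives $(z-i)\phi_i[w]\ne0$. *Q.E.D.*

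Players might try to evade Lemma 2 by using early stages to reduce $r_e$ at higher levels. The last lemma limits what they can achieve in this way.

**LEMMA 4:** *After $t$ stages, $\sum_{e=0}^{N-2}(d-r_e)\le Nt$.*

PROOF: Put $\Phi_{-1}=I_{-1}=\{0\}$ and $\kappa_e=\dim\Phi_e-\dim I_e$. The history imposes at most $Nt$ linear conditions, so $\kappa_e\le Nt$.

The map $\ell_e$ takes $\Phi_e$ onto $F^d$ and vanishes on $\Phi_{e-1}$. Hence $F^d/\ell_e(I_e)$ is a quotient of $\Phi_e/(I_e+\Phi_{e-1})$. Because $I_e\cap\Phi_{e-1}=I_{e-1}$, the latter space has dimension $\kappa_e-\kappa_{e-1}$. Thus $d-r_e\le\kappa_e-\kappa_{e-1}$, and the sum telescopes. *Q.E.D.*

PROOF OF THEOREM 4: Fix $t$ as in (3). Call level $e$ *worn* if $r_e<2N$, that is, if $d-r_e>\lambda N$. A worn level stays worn, because $I_e$ shrinks over time. By Lemma 4, at most $\lfloor(n-1)/\lambda\rfloor$ levels are worn at the start of stage $n$.

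Set $e_0=-1$. For $n=1,\dots,t$, let $e_n$ be the lowest level above $e_{n-1}$ that is not worn at the start of stage $n$. Such a level exists. Otherwise each of the $N-1$ levels would be either worn or one of $e_1,\dots,e_{n-1}$, giving

$$N-1\le n-1+\lfloor(n-1)/\lambda\rfloor\le N-2 .$$

The level $e_n$ is determined before stage $n$ is played. By Lemma 2, with probability at least $1-2Ntq^{-N}$, the combination in stage $n$ is $e_n$-independent for every $n\le t$.

On that event, argue by induction on $n$. The history before stage $n$ is $(e_{n-1}+1)$-open, and hence $e_n$-open. By Lemma 3, the combination in stage $n$ is inefficient, and the extended history is $(e_n+1)$-open. Thus $\tau>t$. *Q.E.D.*

## 6. OPTIMAL AND EQUILIBRIUM PLAY

The rules used in Theorems 1–3 need not be equilibria. Their payoff guarantees can nevertheless be met in equilibrium. Let players discount by $\delta\in(0,1)$, and normalize $u\ge0$. With a common language, they could obtain $\bar V=(\max u)/(1-\delta)$.

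**PROPOSITION:** *With or without identified positions, some optimal attainable strategy combination is a subgame-perfect equilibrium. Its payoff is at least $\delta^{T-1}\bar V$. With identified positions, its payoff is at least $\delta^{N-1}\bar V$, and no larger factor holds for all $N$-player games.*

REMARKS: The first assertion rests on the argument of Crawford and Haller's Theorem 1, which Emmons et al. (2022) developed for many players. We include it for completeness.

PROOF: For a group $K$ of the symmetries to which (1) applies, let $K_a$ be the subgroup that fixes the combination $a$. Consider the equations

$$V(K)=\max_\alpha E_\alpha\big[u(a)+\delta V(K_a)\big],$$

where $\alpha$ ranges over $K$-invariant combinations of mixed actions. They define a contraction, so they have a unique solution. By uniqueness, $V$ is equal on conjugate groups.

Choose one history $h$ from each orbit of histories, and choose a maximizer $\alpha_h$ for the group that fixes $h$. Play $g\alpha_h$ after $gh$. This defines an attainable combination, which by dynamic programming is optimal after every history.

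Suppose that a player gains from a one-stage deviation that changes such a maximizer $\alpha$ to $\beta$. The maximand is multilinear and $K$-invariant. Its derivative at $\alpha$ toward $g\beta$ is therefore the same positive number for every $g\in K$. Its derivative toward the average of the $g\beta$ is then positive too. That average is $K$-invariant, contradicting the choice of $\alpha$. The one-stage deviation principle now gives subgame perfection.

Repeating the first efficient combination yields at least $E[\delta^{\tau-1}]\bar V\ge\delta^{E\tau-1}\bar V$. Together with Theorem 3, this gives both lower bounds. In the game of Theorem 4 with $\lambda=N$, no attainable payoff exceeds $(\delta^{N-1}+2N^2q^{-N})\bar V$, and $q$ can be arbitrarily large. *Q.E.D.*

Thus, with a bounded number of actions, the share of $\bar V$ that can be guaranteed falls at most polynomially with the size of the group. With unrestricted action sets, it falls exponentially.

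## 7. RELATED WORK

The idea that precedents serve as focal points is due to Schelling (1960) and Lewis (1969). The model is Crawford and Haller's (1990). Blume (2000) and Alós-Ferrer and Kuzmics (2013) developed the description of missing common language in terms of symmetries.

The closest earlier result is Kuusisto and Rönnholm's (2021) complete worst-case analysis of two-person win-lose games. In our terms, they show that the supremum of $T$ is $N+1$ when $N=2$. The Corollary shows that this extra stage, the cost of unidentified positions, disappears from the worst case as $N$ grows.

Earlier analyses of learning by many players treat particular families of games. Kramarz (1996) studies players who must choose the same location, and Alpern and Reyniers (2002) players who must disperse. Kuzmics, Palfrey, and Rogers (2014), building on Bhaskar (2000), study allocation games with conflicting interests. Anderson and Weber (1990) and Blume and Franco (2007) study learning when actions are not observed, a case to which our upper bounds do not apply.

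Several of the tools come from computer science. Creating identities by tossing coins, as in Theorem 3, is standard there (see Itai and Rodeh (1990)). By itself, it gives a bound of about $2\log N$ in two-action games. Lemma 1 is an iterated, many-action relative of the isolation lemma, on which see also Faber and Harris (2019). The proof of Theorem 2 uses a small random sample to leave few unresolved constraints, in the spirit of Clarkson (1995). The levels in Theorem 4 are Reed–Solomon (1960) codes, and the multiplication by $z-i$ in Lemma 3 is a familiar step in interpolation algorithms such as Beckermann and Labahn's (1994).

Our results concern worst cases; they do not give the optimal strategies for each game. Nor do they determine the worst case when $N$ and $k$ grow together at arbitrary rates. Theorems 1 and 3 give an upper bound of order $\min\{N,\log(Nk)\}$. Theorem 1, together with Theorem 4 for $\lambda=1$ and added payoff-irrelevant players, gives for large $k$ a lower bound of order

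$$\log N+\min\big\{N,\sqrt{\log k/\log\log k}\big\}.$$

The gap between these is open. Finally, we assume that players share a rule for learning. Goyal and Janssen (1996) explain why individual rationality alone does not supply one. Theorem 1 shows that a single short rule can serve for all games, and Theorem 4 holds whatever rule is shared.

## APPENDIX

PROOF OF THEOREM 2: Put $R=\log m\ge1$. Players choose uniformly in stage 1, after which they can announce bits as in Section 3. They then go through three steps. A player with no other instruction repeats his last action.

*Step 1: Selecting a committee.* For distinct $w,w'\in W$, let $\Delta(w,w')$ be the set of players whose actions differ between them. Player $i$ volunteers, by announcing one bit, with probability

$$\min\Big\{1,\sum_{\{w,w'\}:\ i\in\Delta(w,w')}\frac{3\ln m}{|\Delta(w,w')|}\Big\}.$$

A given $\Delta(w,w')$ contains no volunteer with probability at most $m^{-3}$. So the probability that some such set contains none is at most $1/(2m)\le1/4$. The expected number of volunteers is at most $\frac32m^2\ln m\le m^3$.

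Hence, with probability at least $1/2$, the set $B$ of volunteers meets every $\Delta(w,w')$ and has size $n\le4m^3$. Players repeat the step until this happens, which takes at most two expected stages. A member of $W$ is then determined by the actions it assigns to $B$.

*Step 2: Reducing indecision.* Put $\varepsilon=1/(56R^2)$. An *attempt* proceeds as follows. Each $i\in B$ plays an action $b_i$ chosen uniformly from $S_i(W)$. He also draws an independent exponential variable $X_i$ with mean one. If $1/(8n)\le X_i\le8n$, he announces its *grade* $\lfloor\ln X_i/\ln(1+\varepsilon)\rfloor$. Otherwise he announces "void." There are $O(R^3)$ possible announcements, so an attempt takes at most $3\log R+O(1)$ stages.

All players then make the following calculation, starting from $U=W$. Call $i\in B$ *eligible* if some, but not all, members of $U$ assign him $b_i$. As long as some player is eligible, take the eligible player $i$ with the lowest grade and *pin* him: replace $U$ by $\{w\in U:w_i=b_i\}$.

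The attempt succeeds if no one announces "void," the lowest grade among eligible players is never shared, and the final set $U$ satisfies

$$\sum_{i\in B}\big(|S_i(U)|-1\big)\le8kR .\tag{A1}$$

We show that an attempt succeeds with probability at least $1/2$. The probability that someone announces "void" is at most $1/8+ne^{-8n}\le1/4$.

For the other two conditions, consider the *exact* calculation, which uses the $X_i$ in place of the grades. Let $J$ be its number of pins. As $U$ shrinks, an ineligible player remains ineligible. The exact calculation therefore amounts to examining the players in increasing order of $X_i$, and pinning each one who is eligible at his turn.

First fix the $X_i$, and reveal each $b_i$ at player $i$'s turn. Let $s=|S_i(U)|$ at that moment. If $s=1$, he is ineligible. If $s\ge2$, he is eligible with probability $s/|S_i(W)|\ge s/k$. Conditional on his being eligible, the expected size of the new set is $|U|/s\le|U|/2$. Thus $|U|$ multiplied by two to the number of pins so far is a supermartingale. Since $U$ is never empty,

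$$E\,2^J\le m .\tag{A2}$$

In particular, $EJ\le R$. Each player is pinned with conditional probability at least $(s-1)/k$, and $|S_i(U)|$ can only fall after his turn. The left side of (A1), for the exact calculation, therefore has expectation at most $kEJ\le kR$. It exceeds $8kR$ with probability at most $1/8$.

From (A2), we also have

$$E\,\frac{J(J+1)}2=\sum_{j\ge1}j\Pr(J\ge j)\le\sum_{j\ge1}j\min\{1,2^{R-j}\}\le\frac{R^2+5R+8}2\le7R^2 .\tag{A3}$$

Now fix the $b_i$ instead. Let $x_1<\dots<x_J$ be the values of $X_i$ for the pinned players, and put $x_0=0$. Let $n_j$ be the number of players eligible just before the $j$th pin, so that $n_1\ge n_2\ge\cdots$.

These $n_j$ players were eligible at every earlier pin. The earlier pins thus reveal only that their $X_i$ exceed $x_{j-1}$. By the memoryless property, $x_j-x_{j-1}$ is exponential with mean $1/n_j$, independently of which eligible player is pinned. Conditional on the entire sequence of pinned players, the expectation of $n_jx_j$ is therefore

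$$\sum_{l\le j}n_j/n_l\le j .$$

Another eligible player can share the grade of the $j$th pinned player only if his $X_i$ is less than $(1+\varepsilon)x_j$. Given the calculation up to and including that pin, this has probability at most $\varepsilon n_jx_j$, again by the memoryless property. By (A3), the probability that a grade is shared at some pin is at most

$$\varepsilon\,E\sum_{j\le J}n_jx_j\le\varepsilon\,E\,\frac{J(J+1)}2\le\frac18 .$$

When there is no such tie and no one announces "void," the players' calculation coincides with the exact one. An attempt therefore fails with probability at most $1/4+1/8+1/8=1/2$. Players make independent attempts until one succeeds, which takes at most $6\log R+O(1)$ expected stages.

*Step 3: Following precedent.* The members of $B$ now apply (i) and (ii) of the precedent rule to $U$, counting agreements only within $B$. Lemma 1 applies to the projection of $U$ on $B$. By (A1) and (2), this projection becomes a single point within $\log(8kR)+2$ expected stages. By Step 1, $U$ is then a single efficient combination, which everyone plays in the next stage.

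None of the steps uses names, so the resulting strategy combination is attainable. Adding their expected durations gives $E\tau\le\log k+7\log R+O(1)$. *Q.E.D.*
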